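# Learning Unions of Rectangles with Few Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the trade-off between equivalence and membership queries in learning unions of $k$ rectangles over $\{1,\dots,n\}^2$. For every $2\le t\le n$ we give a deterministic algorithm that makes $O(k\log n/\log t)$ equivalence queries and $O(tk\log n/\log t)$ membership queries, and runs in time $O(t^{3/2}k^2\log^6 n)$. Its hypotheses are unions of rectangles. On grids of size polynomial in $k$ it gives $O(k)$ equivalence queries with $O(k^{1+\varepsilon})$ membership queries, where the best earlier bound was quadratic. We prove that on such grids the whole trade-off is optimal. For larger grids we determine the optimal trade-off when running time is not restricted.

## 1 Introduction

A union of rectangles is the geometric counterpart of a DNF formula, and it is one of the basic test cases for learning with queries. The two usual kinds of query have different costs. A membership query asks for a single label, whereas a counterexample to an equivalence query corresponds to a mistake of an on-line learner. It is therefore natural to ask how few counterexamples suffice for a given budget of membership queries.

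In the pac-model, unions of rectangles of fixed dimension are efficiently learnable [BEHW]. In the on-line model, Chen and Homer [CH] learned unions of $k$ rectangles in $\{1,\dots,n\}^2$ with $O(k^3\log n)$ equivalence and membership queries. Their algorithm takes time $O(k^5\log n)$, and its hypotheses have up to $8k^2-2$ rectangles.

Two later results are closest to ours. Bshouty, Goldberg, Goldman and Mathias [BGGM] reduced the number of counterexamples to $2k$, using hypotheses of $O(k\log k)$ rectangles. They query every cell of the grid formed by the known sides, which takes $O(k^2+k\log n)$ membership queries. Maass and Warmuth [MW] ran Littlestone's algorithm Winnow [L] with one implicit weight per rectangle. They need $O(k\log n)$ equivalence queries, whose hypotheses are threshold functions of rectangles. For $k\le n$ this total is optimal even when membership queries are allowed (see [CH], [AL]). Thus one algorithm minimizes the number of counterexamples and the other minimizes the number of all queries.

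Other work has treated proper learning [BB], high dimensions [BK], unbounded domains [MSL], and labelings in which each box has its own label [BMSS]. The general problem of saving equivalence queries by means of membership queries was studied by Bshouty, Goldman, Hancock and Matar [BGHM]. Their generalized halving algorithm applies to every finite class, but it is not efficient in general.

Our main result, Theorem 4.1, is an efficient algorithm with a parameter $t$ that governs the exchange.

| Algorithm | Equivalence queries | Membership queries |
|---|---|---|
| [CH] | $O(k^3\log n)$ | $O(k^3\log n)$ |
| [BGGM] | $O(k)$ | $O(k^2+k\log n)$ |
| [MW] | $O(k\log n)$ | none |
| Theorem 4.1 | $O(k\log n/\log t)$ | $O(tk\log n/\log t)$ |
| Theorem 4.1, for $n\le k^{O(1)}$ and fixed $\varepsilon>0$ | $O(k)$ | $O(k^{1+\varepsilon})$ |

With $t=2$ the algorithm attains the optimal total $O(k\log n)$, using unions of $O(k\log n)$ rectangles as hypotheses and time $O(k^2\log^6n)$. This improves all three bounds of [CH] once $k\ge\log^2n$.

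We also prove a lower bound. Let $4\le k\le n$, and allow $M$ membership queries, where $ck\log n\le M\le n^2/4$ for a suitable constant $c$. We show that the optimal number of equivalence queries is
$$\Theta\left(k+\frac{k\log k}{\log\big(M/(k\log k)\big)}\right).$$
In particular, $O(k)$ counterexamples require $k^{1+\Omega(1)}$ membership queries. When $n$ is polynomial in $k$, no learner can therefore combine the advantages of [BGGM] and [MW], and Theorem 4.1 attains the optimum for every such $M$. For larger $n$ our matching upper bound uses halving and takes time exponential in $k$.

Section 3 develops the procedures that are run in each vertical slab of the domain. Section 4 assembles them into the algorithm, and section 5 proves optimality. We take multiplicative weight updates from [L], and implicit weights on rectangles from [MW]. Proposition 2.1 is a long-distance form of the corner-witnesses of [CH]. Recursive division into slabs is the standard segment tree decomposition.

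## 2 Preliminaries

We use Angluin's model [A]. Write $[i,j]=\{i,\dots,j\}$. Let U-$k$-$BOX_n^2$ be the class of unions of at most $k$ axis-parallel rectangles in $[1,n]^2$, and let $C$ be the target. We may assume $1\le k\le n^2$. Points of $C$ are *positive* and all other points are *negative*.

A membership query returns the label of a point. An equivalence query with a hypothesis $H\neq C$ returns a positive counterexample (PCE) in $C-H$ or a negative counterexample (NCE) in $H-C$, chosen by an adversary. All learners are deterministic. Logarithms are binary, and time counts operations on words of $O(\log n)$ bits.

Fix an integer $t$ with $2\le t\le n$. Let $b$ be the least power of two with $b^2\ge t$, and let $D$ be the least integer with $b^D\ge n+2$. Put $N=b^D$ and $L=kD$. Then
$$b^2=O(t),\qquad \log N=O(\log n),\qquad L=O(k\log n/\log t).$$
In sections 2–4 we work in $[0,N-1]^2$. The added points are negative, and the learner answers queries about them itself.

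**Pieces.** An *arm* is specified by a dyadic interval $J\subseteq[0,N-1]$, one of its two ends, and a length $\ell\in[1,|J|]$. It consists of the $\ell$ elements of $J$ nearest to that end. A *piece* is a product of two arms, and differently specified pieces are regarded as distinct. There are $2N(\log N+1)\le2N^2$ arms, hence at most $4N^4$ pieces.

A single element is an arm. A longer interval falls into two arms when it is cut at the middle of the smallest dyadic interval containing it. We can therefore fix, for the analysis, at most $4k$ *true pieces* whose union is $C$.

**Slabs.** Arrange the columns in a complete $b$-ary tree of depth $D$. The root is $[0,N-1]$, each internal node is an interval divided into $b$ equal children, and the leaves are single columns. Each node determines a vertical slab.

A true piece $X\times[y_1,y_2]$ is *local* to a node $v$ if $X$ meets $v$ but does not contain $v$. In that case the heights $y_1-\frac12$ and $y_2+\frac12$ are *events* of $v$. Let $e_v$ be the number of events of $v$. A piece is local to at most two nodes of each depth and to no leaf, so
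$$\sum_v e_v\le16L.\tag{1}$$

**Proposition 2.1** *Let $x,x'\in v$. If $(x,y)$ is positive while $(x',y)$ and $(x,y')$ are negative, then an event of $v$ lies between $y$ and $y'$.*

**Proof.** Take a true piece containing $(x,y)$. It misses $(x',y)$, so it is local to $v$. It misses $(x,y')$, so it ends between the two rows. □

## 3 Learning the Rows of a Slab

Suppose that two rows each contain a negative point in the slab of $v$, and that no event of $v$ separates them. By Proposition 2.1 they agree throughout the slab. The learner will therefore examine a few rows of each slab and copy its findings to the neighboring rows. It has to find negative points in the examined rows, and it has to decide how far each row should be copied. We treat these two problems in turn.

Every internal node $v$ has a growing set of rows, called its *marks*. For each mark $m$ and each child $u$ of $v$ there is a *slot* $(u,m)$. An *open* slot stores a column $x\in u$ such that $(x,m)$ is negative. A *closed* slot stores nothing, and expresses the guess that $u\times\{m\}\subseteq C$. Open slots stay open, and every mark will have at least one open slot.

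Initially the marks of $v$ are $0$ and $N-1$, and each slot $(u,m)$ is open with column $\min u$. Every node $u$ other than the root also has a growing set of negative points, called its *anchors*. Initially its only anchor is $(\min u,0)$. These initial data need not be stored.

To *try* a column $x\in u$ at a closed slot $(u,m)$, the learner queries $(x,m)$ and opens the slot with $x$ if the answer is negative. Trying a column at an open slot does nothing.

**Procedure MARK$(v,x,y)$.** This is called when $x\in v$, the point $(x,y)$ is negative, and $y$ is not a mark of $v$.

1. Make $y$ a mark of $v$. Open the slot of the child containing $x$ with column $x$, and leave the other new slots closed.
2. For each child $u$, try at $(u,y)$ the columns of the nearest anchor of $u$ below row $y$ and of the nearest one above it, where these exist.

**Procedure ANCHOR$(u,x,m)$.** This is called when $x\in u$, the point $(x,m)$ is negative, and the slot $(u,m)$ is closed.

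1. Open the slot with $x$, and make $(x,m)$ an anchor of $u$.
2. On each side of $m$, take the $b^2$ nearest marks $m'$ of the parent of $u$, or all of them if there are fewer. Try $x$ at each slot $(u,m')$.

**Lemma 3.1** *If MARK is called $\mu$ times, then ANCHOR is called at most $16L+\mu/b$ times.*

**Proof.** Fix a node $u$ with parent $v$. Anchors of $u$ are created in closed slots and leave them open, so they lie in distinct rows. We claim that any two of them are separated by an event of $u$, or have at least $b^2$ marks of $v$ strictly between them.

Suppose no event separates them, and consider the moment when the younger one, $(x,m)$, is about to be created. Let $(x_1,m_1)$ be the existing anchor nearest to row $m$ in the direction of the older one. No event of $u$ lies between $m_1$ and $m$. Since $(x,m)$ and $(x_1,m_1)$ are negative, Proposition 2.1 shows that $(x_1,m)$ is negative. The slot $(u,m)$ is still closed, so $x_1$ has never been tried there.

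If the anchor $(x_1,m_1)$ had existed when $m$ became a mark, it would have been the nearest anchor on its side, and MARK would have tried $x_1$. So this anchor was created later, and $m$ was not among the $b^2$ nearest marks on that side of it. This proves the claim.

Now sort the anchors of $u$ by row and apply the claim to consecutive pairs. If $\mu_v$ marks were added to $v$, then at most $e_u+\mu_v/b^2$ anchors were added to $u$. Sum over $u$, using (1) and the fact that each $v$ has $b$ children. □

We turn to the second problem. When two consecutive marks differ, the learner must guess where the change occurs. There can be order $L$ such places, and an independent search for each of them would cost an extra factor $D$. We let all the searches share one system of weights.

A *gap* of $v$ consists of the following data:

- two consecutive marks $p,q$ of $v$, in either order;
- a column $z\in v$ such that $(z,p)$ is positive and $(z,q)$ is negative;
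- a *base row* $s$, which equals $p$ or lies on the side of $p$ away from $q$;
- a *flag*, which is set or clear.

Let $K(y)$ be the set of pieces containing both $(z,s)$ and $(z,y)$. We call $K(p)$ the *core* of the gap. A gap is created only on marks that do not already bound a gap, with $s=p$ and its flag clear. Gaps are never deleted.

The *weight* $w(R)$ of a piece $R$ is zero if $R$ contains a point that some query has reported negative. Otherwise
$$w(R)=N^{-4}\,b^{\pi(R)}\,2^{\beta(R)}.$$
Here $\beta(R)$ is the number of flagged gaps whose current core contains $R$, and $\pi(R)$ is a counter that starts at zero. The weight of a set of pieces is the sum of their weights. To *promote* a set is to increase the counter of each member by one.

The learner works in stages. At the beginning of a stage, each row $y$ strictly inside a gap is classified as

- *low*, if $w(K(y))\le1$;
- *doubtful*, if $1<w(K(y))<b$ and $w(K(p)-K(y))>1$;
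- *high*, otherwise.

As $y$ moves from $q$ to $p$, the set $K(y)$ grows inside $K(p)$. Hence the low, doubtful and high rows form three consecutive intervals, some possibly empty.

**Procedure SPLIT.** This is executed at the end of MARK$(v,x,y)$ whenever $y$ lies inside a gap of $v$.

1. Query $(z,y)$. If it is negative, set $q=y$. If it is positive, set $p=y$, and also set the flag if $y$ was doubtful.
2. If the core now has weight at most $1$, promote it. In that case also *restart* the gap: clear its flag and then set $s=p$.

Call a split *doubtful* if its row was doubtful. Call it *wrong* if a low row received a positive answer or a high row received a negative answer. The *loss* of a period is the sum of all decreases of individual weights during that period.

The algorithm of the next section obeys two rules.

- **(R1)** A stage calls MARK at most once. Before that call it creates no gap and promotes nothing.
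- **(R2)** Any set promoted outside SPLIT has weight at most $1$ and consists of all pieces containing some positive point.

**Lemma 3.2** *Under these rules there are at most $16L$ gaps and at most $36L$ promotions. The total weight at any time and the total loss are each at most $90bL$. There are $O(L)$ wrong splits and $O(bL)$ doubtful splits.*

**Proof.** The mark $p$ of a gap of $v$ has an open slot, so row $p$ contains a negative point in the slab. By Proposition 2.1 the gap contains an event of $v$. The gaps of $v$ have disjoint interiors, so (1) bounds the number of gaps by $16L$.

Only sets of weight at most $1$ are promoted. A true piece has weight at least $b^{\pi(R)-4D}$, so it is promoted at most $4D+1\le5D$ times. Hence at most $20L$ promotions involve a true piece.

By (R2), every other promotion is applied to a core without true pieces, and is followed by a restart. When a gap is created or restarted, its core consists of all pieces containing the positive point $(z,p)$, so it has a true piece. It can lose its last true piece $R$ only when $p$ moves to a row $y$ with $(z,y)\notin R$. The piece $R$ is local to $v$, because the old row $p$ contains a negative point in the slab. So an event of $v$ lies between the old $p$ and $y$. Another event lies in the remaining gap between $y$ and $q$. Thus the new mark separates two events of $v$ that no earlier mark separated. This happens at most $e_v$ times at $v$. There are therefore at most $16L$ promotions of this kind, and at most $36L$ in all.

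A flag changes from clear to set at most once after each creation or restart, hence at most $52L$ times. Such a change doubles the weights in $K(y)$ for a doubtful row $y$. By (R1) it adds less than $b$ to the total weight. A promotion also adds less than $b$, and nothing else increases a weight. The initial total is at most $4$. So the total weight and the total loss are at most $4+88bL\le90bL$.

Consider a wrong split. If the row was low, the new core has weight at most $1$ and is promoted. If the row was high, all of $K(y)$ gets weight zero. Then either the stage has loss at least $b$, or the remaining core has weight at most $1$ and is promoted. Hence there are at most $36L+90L$ wrong splits.

Finally consider a doubtful split. A negative answer gives the stage a loss greater than $1$. A positive answer with the flag already set removes a factor $2$ from every piece in the old set $K(p)-K(y)$, so the stage has loss greater than $1/2$. A positive answer with the flag clear sets the flag. Hence there are at most $180bL+52L$ doubtful splits. □

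## 4 An Algorithm for Learning U-$k$-$BOX_n^2$ with Few Counterexamples

The hypothesis will be the union of the regions represented by closed slots. Before proposing it, the learner uses membership queries to settle every doubtful row that the hypothesis does not entirely cover within the slab concerned. As a result, no counterexample is spent on a doubtful split.

**Theorem 4.1** *For every integer $2\le t\le n$ there is an algorithm $LFC_t$ that learns U-$k$-$BOX_n^2$ with*
$$O\!\left(\frac{k\log n}{\log t}\right)\text{ equivalence queries and }O\!\left(\frac{tk\log n}{\log t}\right)\text{ membership queries.}$$
*Each hypothesis is a union of $O(tk\log n/\log t)$ rectangles, and the running time is $O(t^{3/2}k^2\log^6n)$. The algorithm need not know $k$.*

**Proof.** Each stage consists of the following tasks.

**Task 1: Building the Hypothesis.** Classify the rows of all gaps. For an internal node $v$ and a row $y$, define a mark $m_v(y)$ as follows.

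- If $y$ is a mark of $v$, take $y$.
- If $y$ is inside a gap of $v$, take $p$ when $y$ is high and $q$ otherwise.
- In all other cases take the nearest mark below $y$.

Let $H$ be the union of the sets $u\times\{y\}$ for which $u$ is a child of some $v$ and the slot $(u,m_v(y))$ is closed. The rows assigned to one mark form an interval, so $H$ has one rectangle for each closed slot.

**Task 2: Obtaining a Counterexample.** Look for a point $(x,y)\notin H$ and a node $v\ni x$ such that $y$ is a doubtful row of a gap of $v$.

If there is one, query $(x,y)$. If it is negative, call MARK$(v,x,y)$ and end the stage. If it is positive, pass it to Task 3 as a PCE.

If there is none, ask an equivalence query with $H\cap[1,n]^2$. Stop if the hypothesis is correct, and otherwise pass the counterexample to Task 3.

**Task 3: Processing the Counterexample $(x,y)$.** Let $v_0,\dots,v_D$ be the nodes containing $x$, from the root down. For $1\le i\le D$ put $m_i=m_{v_{i-1}}(y)$.

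*Suppose $(x,y)$ is a PCE.* Every slot $(v_i,m_i)$ is open. Let $x_i$ be its column and put $x_0=0$. Note that $(x_0,y)$ is negative and that $x_D=x$.

Scan $i=1,\dots,D-1$, and query $(x_i,y)$ only if the pieces containing it currently have weight greater than $1$. Stop at the first positive answer, and take $i=D$ if there is none. Then query $(x_{i-1},y)$.

- If it is positive, it was skipped in the scan, so the pieces containing it have weight at most $1$. Promote them and end the stage.
- If it is negative, put $x'=x_{i-1}$ and $x''=x_i$.

*Suppose $(x,y)$ is an NCE.* Take the least $i$ for which $(v_i,m_i)$ is closed, and query $(x,m_i)$.

- If it is negative, call ANCHOR$(v_i,x,m_i)$ and end the stage.
- If it is positive, put $x'=x''=x$.

*Final step.* If the stage has not ended, write $v=v_{i-1}$ and $m=m_i$. In both cases $x',x''\in v$, the point $(x',y)$ is negative, and the points $(x'',y)$ and $(x'',m)$ have different labels. In particular $y\ne m$, so $y$ is not a mark of $v$. Call MARK$(v,x',y)$. Now $m$ and $y$ are consecutive marks. If they do not bound a gap, create one between them with column $x''$.

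This completes the description, and rules (R1) and (R2) hold.

**Lemma 4.2** *Every stage in which the algorithm does not stop contains a promotion, a call of ANCHOR, the creation of a gap, a wrong split or a doubtful split. A stage that calls MARK contains one of the last three. A stage that asks an equivalence query contains no doubtful split.*

**Proof.** A call of MARK in Task 2 causes a doubtful split. For the first two assertions it remains to consider a final step that creates no gap. Then $y$ was inside a gap of $v$, and SPLIT moved the end opposite to $m$. If $y$ was low, then $m=q$ and the answer was positive. If $y$ was high, then $m=p$ and the answer was negative. So the split was wrong or doubtful.

For the last assertion it suffices to find, in the final step, a point of $v\times\{y\}$ outside the hypothesis $H$ of this stage. Indeed, if $y$ had been doubtful for $v$, such a point would have prevented the equivalence query.

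A PCE is itself such a point. For an NCE, the slots $(v_j,m_j)$ with $j<i$ were open. Start at $v$ and repeatedly move from the current node $v'$ to a child $u$ whose slot $(u,m_{v'}(y))$ was open when $H$ was built. This is possible because every mark has an open slot. We arrive at a column $\bar x\in v$ with $(\bar x,y)\notin H$. □

Lemmas 3.1, 3.2 and 4.2 apply to every finite part of the run. By Lemmas 3.2 and 4.2, MARK is called $\mu=O(bL)$ times. By Lemma 3.1, ANCHOR is then called $O(L)$ times. Hence the algorithm stops after $O(bL)$ stages, and only $O(L)$ of them ask an equivalence query.

Each negative answer in a scan causes a loss greater than $1$, so there are $O(bL)$ such answers. A call of MARK makes $O(b)$ membership queries, and a call of ANCHOR makes at most $2b^2$. Each stage makes $O(1)$ further queries. The total is $O(b^2L)$. There are at most $b\mu=O(b^2L)$ closed slots, which bounds the size of the hypotheses.

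It remains to bound the time. Put $U=b^2L$.

**Lemma 4.3** *Given $O(U)$ vertical segments, one can compute for each of them the weight of the pieces containing it, in total time $O(U\log^3N)$.*

**Proof.** Regard a point as a vertical segment. The current weights arise from the constant $N^{-4}$ through $O(U)$ factors, one for each negative answer, promotion and flagged gap. Each factor multiplies the weights of all pieces containing some vertical segment by $0$, $b$ or $2$.

Group the pieces into *blocks* by fixing the dyadic intervals and the ends of both arms. Within a block, a piece is indexed by its two lengths $(i,j)$. A segment is contained in pieces of $O(\log^2N)$ blocks. In each of these, the pieces containing it are those with $i\ge i_0$ and $j\ge j_0$, for some $i_0,j_0$.

Sweep each relevant block in order of increasing $i$, stopping at the values $i_0$ of its factors and requests. For every $j$ maintain a pair of numbers: the weight of the piece $(i,j)$, and the sum of the weights of the pieces $(i',j)$ with $i'<i$. A factor multiplies the first components on a suffix of the indices $j$. Advancing by $\Delta$ to the next stop adds $\Delta$ times each first component to the second. A request is answered by the difference of two suffix sums of second components, one taken at $i_0$ and one after the whole block has been swept.

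Both updates apply a $2\times2$ matrix to a range of pairs. A segment tree with lazy propagation, whose nodes are created on demand, performs each update and each range sum in $O(\log N)$ operations. This gives the stated bound, including sorting.

After scaling by $N^4$, all quantities are integers and only ring operations are used. By Lemma 3.2 the answers are at most $90bLN^4<N^{12}$. So we may compute modulo $N^{12}$, using $O(1)$ words per number. □

In Task 1 we find the boundaries between low, doubtful and high rows by binary search, in all gaps simultaneously. This takes $O(\log N)$ applications of Lemma 4.3. The scan and SPLIT take at most $D$ more.

In Task 2 each gap of a node $v$ gives a rectangle, the product of $v$ with the doubtful rows. Give these rectangles value $-1$, and give each rectangle of $H$ a value larger than the number of gaps. We then seek a point of negative total value. A plane sweep with range additions and minimum queries finds one, or shows that none exists, in time $O(U\log N)$.

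A stage therefore takes time $O(U\log^4N)$. The total is $O(b^3L^2\log^4N)=O(t^{3/2}k^2\log^6n)$, which proves Theorem 4.1. □

**Corollary 4.4** *Fix $\gamma\ge1$ and $0<\varepsilon\le1$. For $2\le n\le k^\gamma$, the class U-$k$-$BOX_n^2$ is learnable in polynomial time with $O(k)$ equivalence queries and $O(k^{1+\varepsilon})$ membership queries.*

**Proof.** Take $t=\lceil n^{\varepsilon/\gamma}\rceil$. □

## 5 The Optimal Trade-off

The lower bound allows arbitrary hypotheses and unlimited computation. Like other lower bounds for boxes (see for example [BMSS]), it embeds many independent threshold problems. Here the thresholds can be observed only in a few hidden columns. The adversary discloses these columns in an order that prevents binary search.

**Theorem 5.1** *Let $4\le k\le n$ and let $t\ge2$ be an integer. A learner for U-$k$-$BOX_n^2$ that always makes at most $\min\{tk\log k,\ n^2/4\}$ membership queries needs, in the worst case, at least*
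$$\max\left\{k,\ \frac{k\log k}{576\log t}\right\}$$
*equivalence queries.*

**Proof.** Let $E$ and $M$ be the learner's worst-case numbers of equivalence and membership queries.

We first show that $E\ge k$. Let $S$ be the set of points with even coordinate sum, so that $|S|\ge n^2/2$. The adversary keeps a set $P\subseteq S$, initially empty, and answers as if $P$ were the target. When the learner proposes $P$ itself, the adversary adds to $P$ a point of $S$ that has not yet been queried or returned, and returns that point.

If $E<k$, fewer than $k+n^2/4\le n^2/2$ points are queried or returned. At the end $|P|<k$, and some point of $S$ is untouched. Then $P$ is a consistent target both with and without this point, a contradiction.

The second bound rests on the following lemma.

**Lemma 5.2** *If $r\ge2$ and $h\ge1$ are integers with $r^{3h}\le k$, then $E+M/(r-1)\ge kh/4$.*

**Proof.** Put $a=r^h$. Choose $\lfloor k/(2a)\rfloor\ge k/(4a)$ disjoint horizontal *bands* of $a$ consecutive rows each. Choose disjoint intervals $Z_1,\dots,Z_{a-1}$ of $a^2$ columns each, from left to right. They fit in the domain because $a^3\le k\le n$.

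All points outside the bands are negative. Each band has its own *secret columns* $s_j\in Z_j$, and it is positive outside these columns. Each row $y$ of the band has a *threshold* $\theta_y\in[0,a-1]$, and $(s_j,y)$ is positive exactly when $j\le\theta_y$.

At most $a$ rectangles cover the band outside its secret columns. Each row with $\theta_y>0$ needs one more rectangle, namely $[1,s_{\theta_y}]\times\{y\}$. So every such concept is a union of at most $k$ rectangles.

Write thresholds and indices $j$ with $h$ digits in base $r$, the most significant digit first. The adversary takes each band separately through phases $(i,d)$, for $1\le i\le h$ and $1\le d\le r-1$, in lexicographic order. At the start of phase $(i,d)$, each threshold in the band satisfies the following invariant:

- its first $i-1$ digits are fixed;
- its $i$th digit is either fixed or only required to be at least $d-1$;
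- its later digits are unconstrained.

The adversary now fixes $s_j$ for every $j$ whose $i$th digit is $d$ and whose later digits are zero. It chooses a column of $Z_j$ that has not been queried in this band.

Consider the secret columns fixed so far. Their indices are multiples of $r^{h-i}$ with $i$th digit at most $d$. In a row whose $i$th digit is fixed, all their labels are determined. In any other row exactly one of their labels is undetermined. It belongs to the index whose first $i-1$ digits agree with the threshold and whose $i$th digit is $d$. Call this point *free*.

Declaring a free point negative fixes the digit at $d-1$. Declaring it positive requires the digit to be at least $d$, which fixes it if $d=r-1$. The phase ends as soon as no free point remains, and the invariant then holds for the next phase.

A band is *finished* when its last phase ends or when it has received $a^2-1$ membership queries. At that moment all its remaining secrets are fixed consistently, again using unqueried columns. Since $|Z_j|=a^2$, an unqueried column is always available.

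In an unfinished band, the adversary answers a membership query positively if the point is free or lies outside the fixed secret columns. The answer to every other membership query is already determined. While some band is unfinished, a free point exists. The adversary answers an equivalence query by labeling such a point against the hypothesis and returning it. Both labels of a free point are consistent, so the learner cannot succeed until all bands are finished.

Charge $1$ for an equivalence query and $1/(r-1)$ for a membership query. Suppose a band completes all its phases. Then the free points of each of its $ah$ digits received an equivalence query or $r-1$ membership queries, so the band costs at least $ah$. A band that finishes in the other way costs at least
$$\frac{a^2-1}{r-1}=(a+1)(1+r+\dots+r^{h-1})\ge ah.$$
Summing over the bands proves the lemma. □

Take $r=1024t^2$. Then $\log r\le12\log t$ and $r-1\ge48t\log r$. If $r^3>k$, then $\log k<36\log t$ and the bound $E\ge k$ suffices. Otherwise let $h=\lfloor\log k/(3\log r)\rfloor\ge\log k/(6\log r)$. Lemma 5.2 gives
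$$E\ \ge\ \frac{k\log k}{24\log r}-\frac{tk\log k}{48t\log r}\ =\ \frac{k\log k}{48\log r}\ \ge\ \frac{k\log k}{576\log t}.$$
This proves Theorem 5.1. □

**Remark.** Against the first adversary, a learner either makes at least $n^2/2$ queries or proposes sets of $0,1,\dots,k-1$ isolated points. So for $k\le n$, any learner that writes out its hypotheses as lists of rectangles takes time $\Omega(k^2)$. For constant $t$, the running time in Theorem 4.1 is thus optimal for such learners up to a power of $\log n$.

Theorem 5.1 is also tight on arbitrarily large grids. To see this, we apply the halving method of [BGHM] to the grid of [BGGM].

**Theorem 5.3** *For integers $k,t\ge2$, a learner with unrestricted running time can learn U-$k$-$BOX_n^2$ with $O(k+k\log k/\log t)$ equivalence queries and $O(k\log n+tk\log k)$ membership queries.*

**Proof.** The sides of the target rectangles divide the columns into at most $2k+1$ intervals of identical columns, and similarly for the rows. The learner keeps lists $x_1=1,x_2,\dots$ and $y_1=1,y_2,\dots$ of distinct first elements of these intervals, in order of discovery.

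A *description* consists of a union $B$ of at most $k$ rectangles in $[1,2k+1]^2$ and two maps $f,g$ from $[1,2k+1]$ to itself. It predicts that $(x_i,y_j)$ is positive exactly when $(f(i),g(j))\in B$. There are $2^{O(k\log k)}$ descriptions.

Let $V$ be the set of descriptions that agree with the membership queries made so far at points $(x_i,y_j)$. This set only shrinks. It is never empty, since collapsing each interval to one coordinate gives a description that is correct on the current lists.

If each label of some point $(x_i,y_j)$ is predicted by at least $|V|/t$ members of $V$, query that point. This multiplies $|V|$ by at most $1-1/t$, so it happens $O(tk\log k)$ times.

Otherwise ask an equivalence query. The hypothesis gives $(x,y)$ the majority label of $(x_i,y_j)$, where $x_i\le x$ and $y_j\le y$ are the largest such list entries. On a counterexample $(x,y)$, query the corresponding point $(x_i,y_j)$. If the majority was wrong there, then $|V|$ falls by a factor of at least $t$. This happens $O(k\log k/\log t)$ times.

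If the majority was right, then $(x_i,y_j)$ and $(x,y)$ have different labels. A binary search along the axis-parallel path joining them through $(x,y_j)$ finds two adjacent points with different labels, using $O(\log n)$ queries. This yields a new list entry in $[x_i+1,x]$ or in $[y_j+1,y]$, so it happens at most $4k$ times. □

**Corollary 5.4** *There is a constant $c$ with the following property. For $4\le k\le n$ and $ck\log n\le M\le n^2/4$, the optimal number of equivalence queries for learning U-$k$-$BOX_n^2$ with at most $M$ membership queries is*
$$\Theta\left(k+\frac{k\log k}{\log\big(M/(k\log k)\big)}\right).$$
*If $n\le k^\gamma$ for a fixed $\gamma$, this is attained in polynomial time, with constants depending on $\gamma$.*

**Proof.** Put $\rho=M/(k\log k)$, so that $\rho\ge c$. Let $c_0\ge1$ exceed the constants in the membership query bounds of Theorems 4.1 and 5.3, and let $c=4c_0$.

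The lower bound is Theorem 5.1 with $t=\lceil\rho\rceil$. The upper bound is Theorem 5.3 with $t=\lfloor\rho/(2c_0)\rfloor$. For the last assertion use Theorem 4.1 with $t=\min\{n,\lfloor M/(c_0k\log n)\rfloor\}$.

Both algorithms make at most $M$ membership queries. In each case $t\ge2$ and $\log t=\Theta(\log\rho)$, where the last case uses $n\le k^\gamma$ and $\rho\le n^2$. □

## 6 Concluding Remarks

On grids of polynomial size, multiplying the budget of $\Theta(k\log k)$ membership queries by $t$ divides the number of counterexamples by $\Theta(\log t)$, until that number reaches order $k$. A polynomial-time algorithm with unions of rectangles as hypotheses achieves this rate, and no deterministic learner does better.

Three questions remain. First, when $n$ is superpolynomial in $k$, we do not know whether the bounds of Theorem 5.3 can always be attained in polynomial time. For $k=O(\log n)$ the algorithm of [BGGM] attains them. Second, our lower bound is proved only for deterministic learners. Third, the efficient algorithm depends on Proposition 2.1, which is a planar statement, and it would be interesting to obtain the same trade-off efficiently in every fixed dimension.
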